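# A short proof of the KKT theorem under EMFCQ for the Riemannian smoothing $\ell_1$-exact penalty method

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the smoothing $\ell_1$-exact penalty method of Birgin, Ferreira, Haeser, Maculan, Mallma Ramirez and Prudente for constrained optimization on Riemannian manifolds. Their main theorem assumes that the iterates converge, that the smoothing parameters tend to infinity, and that the limit satisfies the extended Mangasarian-Fromovitz constraint qualification (EMFCQ). It concludes that the multiplier estimates are bounded and that the limit is a KKT point. We give a short, direct proof that needs no auxiliary lemmas. The constraints are divided according to whether their penalty parameters remain bounded. One inequality then bounds the multipliers, and one limit identity completes the proofs of feasibility and complementarity, for equalities and inequalities alike. The same argument shows that, when the penalty parameters are bounded and the smoothing parameters tend to infinity, every cluster point is a KKT point without any constraint qualification.

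**Key words:** Riemannian optimization, exact penalty, smoothing, Lagrange multipliers.

**AMS subject classifications:** 90C30, 65K05.

## 1 Introduction

We consider the Constrained Riemannian Optimization (CRO) problem

$$\underset{p\in\mathcal M}{\text{Minimize}}\ f(p)\quad\text{subject to}\quad h(p)=0\ \text{ and }\ g(p)\le 0, \tag{1}$$

where $\mathcal M$ is a finite-dimensional smooth Riemannian manifold and $f\colon\mathcal M\to\mathbb R$, $h\colon\mathcal M\to\mathbb R^s$ and $g\colon\mathcal M\to\mathbb R^m$ are of class $C^1$. Our purpose is to simplify the proof of [5, Theorem 10], the main result on the smoothing $\ell_1$-exact penalty method for Problem (1). Suppose that the smoothing parameters tend to infinity and that the iterates converge to a point satisfying the extended Mangasarian-Fromovitz constraint qualification (EMFCQ). The theorem asserts that this point is feasible, that the multiplier estimates are bounded, and that their cluster points are Lagrange multipliers.

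Karush-Kuhn-Tucker (KKT) conditions and constraint qualifications for CRO were developed in [11, 3], and sequential optimality conditions in [10, 2]. Liu and Boumal [9] proposed a smoothed exact penalty method and studied its feasible cluster points under linear independence of the active gradients. The method of [5] allows general smoothing functions and gives each constraint its own penalty parameter.

The only proof of [5, Theorem 10] known to us is the original one, which classifies the constraints by their values at the limit. A preparatory result, [5, Lemma 9], treats inactive inequalities, violated equalities and violated inequalities in turn. It shows that the multipliers vanish in the first case and are unbounded in the other two. Boundedness is then proved by contradiction, using a subsequence of normalized multipliers. The recent analysis of a related sharp Lagrangian method in [6, Lemmas 2.5, 3.2 and 3.3] has the same structure.

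Our proof classifies the constraints by whether the algorithm increases their penalty parameters infinitely often. This simplifies the argument in three ways. First, boundedness of the multipliers comes directly from one inequality, with no preliminary study of inactive constraints and no use of the limit of the smoothing functions. Second, the three cases of [5, Lemma 9] are replaced by one identity, equation (11) below, whose left side vanishes for one class of constraints and whose right side vanishes for the other. No argument by contradiction is needed. Third, the same proof covers bounded penalty parameters. In [5], that case has a separate analysis (Lemmas 15 and 16 and Theorem 17), which invokes results of [2] under a constraint qualification that turns out to be unnecessary.

The individual tools are classical. Distinguishing bounded from unbounded penalty parameters is standard for augmented Lagrangian methods [1, 7, 4]. The geometric decay of the violation in the bounded case appears in [5, Lemma 15] and [6, Lemma 3.3]. Bounding multipliers under the Mangasarian-Fromovitz condition goes back to Gauvin [8], and we retain the usual compactness argument in the form of a minimum over a compact set. Our contribution is to base the whole proof on the division of the constraints and to combine it with (11).

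Section 2 fixes the notation. Section 3 states the algorithm, proves the theorem and applies the proof to cluster points. Section 4 contains final remarks.

## 2 Basic concepts and terminology

We write $\|\cdot\|$ for the Riemannian norm, $\operatorname{grad}$ for the Riemannian gradient with respect to $p$, and $t_+:=\max\{0,t\}=(t+|t|)/2$. The gradient of a $C^1$ function is a continuous vector field. Hence the norm of a linear combination of such gradients is jointly continuous in the point and the coefficients. No other geometric fact is needed.

### 2.1 Constraints and optimality conditions

List all constraints as $c=(c_1,\dots,c_{s+m}):=(h,g)$, and define their *violations* by

$$v_i:=|h_i|,\quad i=1,\dots,s,\qquad\qquad v_{s+j}:=(g_j)_+,\quad j=1,\dots,m.$$

The index $\ell$ always ranges over $\{1,\dots,s+m\}$. The feasible set $\Omega$ is the set where all the $v_\ell$ vanish. For $y=(\lambda,\mu)$ in the closed cone $\mathcal K:=\mathbb R^s\times\mathbb R^m_+$, the *Lagrangian* is $L(p,y):=f(p)+\sum_\ell y_\ell c_\ell(p)$. A point $\bar p$ is a *KKT point*, with *Lagrange multiplier* $\bar y\in\mathcal K$, if

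$$\operatorname{grad}L(\bar p,\bar y)=0,\qquad v_\ell(\bar p)=0\quad\text{and}\quad \bar y_\ell\, c_\ell(\bar p)=0\quad\text{for all }\ell. \tag{2}$$

The equality constraints, together with the inequality constraints satisfying $g_j(\bar p)\ge0$, form the index set

$$\mathcal I(\bar p):=\{\ell:\ v_\ell(\bar p)=|c_\ell(\bar p)|\}.$$

For any index set $\mathcal J$, consider the compact set

$$S_{\mathcal J}:=\{z\in\mathcal K:\ \|z\|_1=1,\ z_\ell=0\text{ for }\ell\notin\mathcal J\}.$$

**Definition 1.** *The gradients indexed by $\mathcal J$ are positive-linearly independent at $\bar p\in\mathcal M$ if $\sum_\ell z_\ell\operatorname{grad}c_\ell(\bar p)\neq0$ for every $z\in S_{\mathcal J}$. The point $\bar p$, feasible or not, satisfies EMFCQ if this holds for $\mathcal J=\mathcal I(\bar p)$.*

This is [5, Definition 2] in the present notation.

### 2.2 Smoothing functions

**Definition 2.** *A family of $C^1$ functions $\phi_\tau\colon\mathbb R\to\mathbb R$, $\tau>0$, is a smoothing family if $|\phi_\tau'|\le1$ for all $\tau>0$ and*

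$$\lim_{(t,\tau)\to(\bar t,+\infty)}\bar t\,\phi'_\tau(t)=|\bar t|,\qquad\forall\,\bar t\in\mathbb R. \tag{3}$$

Every smooth absolute value function in the sense of [5, Definition 6] is a smoothing family. Items (iii)–(v) of that definition give $|\phi_\tau'|\le1$. Item (viii) says that $\phi'_\tau(t)$ tends to the sign of $\bar t$ when $\bar t\ne0$, which is (3), and (3) is trivial when $\bar t=0$.

## 3 The smooth $\ell_1$-exact penalty algorithm

Given smoothing families $\varphi_\tau$ and $\psi_\theta$, the method of [5] works with the function

$$\mathbb L_{(\tau,\theta)}(p,\rho,\sigma):=f(p)+\sum_{i=1}^s\rho_i\,\varphi_\tau(h_i(p))+\sum_{j=1}^m\sigma_j\big(g_j(p)+\psi_\theta(g_j(p))\big). \tag{4}$$

**Algorithm 1** ([5, Algorithm 1]).

**Step 0.** Fix $\tilde\beta,\hat\beta\in(0,1)$, $\tilde\nu,\hat\nu>1$, $\rho^1\in\mathbb R^s_{++}$, $\sigma^1\in\mathbb R^m_{++}$ and $p^0\in\mathcal M$. Fix positive sequences $(\tau_k)$ and $(\theta_k)$, and nonnegative tolerances $\epsilon_k\to0$. Start with $k=1$.

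**Step 1.** Find $p^k\in\mathcal M$ with

$$\big\|\operatorname{grad}\mathbb L_{(\tau_k,\theta_k)}(p^k,\rho^k,\sigma^k)\big\|\le\epsilon_k, \tag{5}$$

and stop if this cannot be done.

**Step 2.** Apply to each equality and each inequality constraint, respectively, the test

$$|h_i(p^k)|\le\tilde\beta\,|h_i(p^{k-1})|,\qquad g_j(p^k)_+\le\hat\beta\,g_j(p^{k-1})_+. \tag{6}$$

If the constraint passes, keep $\rho_i^{k+1}=\rho_i^k$ or $\sigma_j^{k+1}=\sigma_j^k$. If it fails, set $\rho_i^{k+1}=\tilde\nu\rho_i^k$ or $\sigma_j^{k+1}=\hat\nu\sigma_j^k$.

**Step 3.** Increase $k$ by one and return to Step 1.

As in [5], we assume that the sequence $(p^k)_{k\in\mathbb N}$ is infinite, and we define the multiplier estimates by

$$\lambda_i^k:=\rho_i^k\,\varphi'_{\tau_k}(h_i(p^k)),\qquad \mu_j^k:=\sigma_j^k\big(1+\psi'_{\theta_k}(g_j(p^k))\big). \tag{7}$$

We collect the multipliers and the penalty parameters in the vectors

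$$y^k:=(\lambda^k,\mu^k),\qquad r^k:=(\rho^k,2\sigma^k). \tag{8}$$

By the chain rule, the gradient in (5) equals $\operatorname{grad}L(p^k,y^k)$. Since $|\varphi'_\tau|\le1$ and $|\psi'_\theta|\le1$, we have

$$y^k\in\mathcal K,\qquad |y^k_\ell|\le r^k_\ell,\qquad \|\operatorname{grad}L(p^k,y^k)\|\le\epsilon_k. \tag{9}$$

Finally, let $\mathcal U$ be the set of indices $\ell$ whose constraints fail the test (6) infinitely often.

### 3.1 Optimality of the limit under EMFCQ

The following assumption is taken from [5].

**(A1)** $\lim_{k\to\infty}\tau_k=\lim_{k\to\infty}\theta_k=+\infty$.

**Theorem 1** ([5, Theorem 10]). *Suppose that (A1) holds and that $(p^k)_{k\in\mathbb N}$ converges to a point $\bar p$ satisfying EMFCQ. Then $((\lambda^k,\mu^k))_{k\in\mathbb N}$ is bounded, $\bar p\in\Omega$, and every cluster point $(\bar\lambda,\bar\mu)$ of this sequence is a Lagrange multiplier for $\bar p$. In particular, $\bar p$ is a KKT point.*

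*Proof.* If $\ell\notin\mathcal U$, then from some iteration on $r_\ell^k$ is constant and $v_\ell(p^k)$ decays geometrically. If $\ell\in\mathcal U$, then $r_\ell^k\to+\infty$, and at each failure $v_\ell(p^k)$ is positive, hence equal to $|c_\ell(p^k)|$. Taking limits, we obtain

$$v_\ell(\bar p)=0\quad\text{for }\ell\notin\mathcal U,\qquad\qquad v_\ell(\bar p)=|c_\ell(\bar p)|\quad\text{for }\ell\in\mathcal U. \tag{10}$$

We first bound $y^k$. For $\ell\notin\mathcal U$, the inequality $|y_\ell^k|\le r_\ell^k$ suffices. If $\mathcal U\ne\emptyset$, set

$$\alpha(p):=\min_{z\in S_{\mathcal U}}\Big\|\sum_\ell z_\ell\operatorname{grad}c_\ell(p)\Big\|.$$

This function is continuous because $S_{\mathcal U}$ is compact. Since $\mathcal U\subset\mathcal I(\bar p)$ by (10), EMFCQ gives $\alpha(\bar p)>0$. By homogeneity and (9),

$$\alpha(p^k)\sum_{\ell\in\mathcal U}|y^k_\ell|\ \le\ \Big\|\sum_{\ell\in\mathcal U}y^k_\ell\operatorname{grad}c_\ell(p^k)\Big\|\ \le\ \epsilon_k+\|\operatorname{grad}f(p^k)\|+\sum_{\ell\notin\mathcal U}r^k_\ell\,\|\operatorname{grad}c_\ell(p^k)\|.$$

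The right side converges and $\alpha(p^k)\to\alpha(\bar p)>0$, so $(y^k)_{k\in\mathbb N}$ is bounded.

Next, the ratio $y^k_\ell/r^k_\ell$ is $\varphi'_{\tau_k}(c_\ell(p^k))$ for an equality and $(1+\psi'_{\theta_k}(c_\ell(p^k)))/2$ for an inequality. Thus (3) and (A1) give, for every $\ell$,

$$\lim_{k\to\infty}\frac{y^k_\ell\,c_\ell(\bar p)}{r^k_\ell}=v_\ell(\bar p). \tag{11}$$

For $\ell\in\mathcal U$ the left side is zero, because the numerator is bounded and $r_\ell^k\to+\infty$. Hence $|c_\ell(\bar p)|=v_\ell(\bar p)=0$ by (10). For $\ell\notin\mathcal U$ the right side is zero by (10), and $r^k_\ell$ is eventually constant. In both cases,

$$v_\ell(\bar p)=0\qquad\text{and}\qquad\lim_{k\to\infty}y^k_\ell\,c_\ell(\bar p)=0.$$

These relations, (9) and the continuity of $\|\operatorname{grad}L\|$ show that every cluster point $\bar y$ of $(y^k)_{k\in\mathbb N}$ lies in $\mathcal K$ and satisfies (2). Such a cluster point exists by boundedness. $\square$

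The statement in [5] speaks of limit points $\bar\lambda$ and $\bar\mu$ of the two multiplier sequences, and its proof takes them along a common subsequence. Theorem 1 makes this convention explicit. By boundedness, each cluster point of either sequence is part of such a pair. The next example shows that the convention is necessary.

**Example 1.** Let $\mathcal M=\mathbb R^2$ and

$$f(x)=-x_1-2x_2,\qquad h(x)=x_1,\qquad g(x)=(x_2+x_1,\ x_2-x_1).$$

EMFCQ holds at the origin, and $\operatorname{grad}L=(-1+\lambda+\mu_1-\mu_2,\ -2+\mu_1+\mu_2)$. For both smoothing families take the Huber function [5, Example 1(iv)], whose derivative is $\tau t$ for $|t|\le1/\tau$. Let all initial penalty parameters be $1$, and let $\tilde\beta=\hat\beta=1/2$. With $t_k$ alternating between $1/4$ and $1/3$, set

$$\tau_k=(1-2t_k)2^k,\qquad\theta_k=t_k2^k,\qquad p^k=(2^{-k},0).$$

Every test (6) is passed, $\lambda^k=1-2t_k$ and $\mu^k=(1+t_k,1-t_k)$. Hence (5) holds with $\epsilon_k=0$, and the hypotheses of Theorem 1 are satisfied. However, the cluster points $\bar\lambda=1/2$ and $\bar\mu=(4/3,2/3)$, which come from different subsequences, give $\operatorname{grad}L=(1/6,0)\ne0$.

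### 3.2 Optimality of cluster points

The proof above needs convergence of the whole sequence only to obtain $\mathcal U\subset\mathcal I(\bar p)$, and it needs EMFCQ only for the gradients indexed by $\mathcal U$. It therefore proves the following more general statement.

**Theorem 2.** *Suppose that (A1) holds and that $p^k\to\bar p$ along an infinite set $N\subset\mathbb N$. Suppose also that $\mathcal U\subset\mathcal I(\bar p)$ and that the gradients indexed by $\mathcal U$ are positive-linearly independent at $\bar p$. Then $(y^k)_{k\in N}$ is bounded, $\bar p$ is a KKT point, and every cluster point of $(y^k)_{k\in N}$ is a Lagrange multiplier for $\bar p$.*

*Proof.* For $\ell\notin\mathcal U$, we have $v_\ell(p^k)\to0$ along the whole sequence, which gives the first half of (10). The second half is assumed, as is $\alpha(\bar p)>0$ when $\mathcal U\ne\emptyset$. The rest of the proof of Theorem 1 applies with $k$ restricted to $N$. $\square$

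**Corollary 3.** *Suppose that (A1) holds and that $(\rho^k)_{k\in\mathbb N}$ and $(\sigma^k)_{k\in\mathbb N}$ are bounded. Then the conclusions of Theorem 2 hold along every convergent subsequence of $(p^k)_{k\in\mathbb N}$.*

*Proof.* In this case $\mathcal U=\emptyset$, so both hypotheses on $\mathcal U$ hold trivially. $\square$

Corollary 3 is [5, Theorem 17], with the same convention on cluster points, but without its constraint qualification (RCPLD or CRSC). The redundancy of that hypothesis can also be deduced from the multiplier bounds in [5, Lemma 15].

## 4 Conclusion

Dividing the constraints by the behavior of their penalty parameters reduces the proof of [5, Theorem 10] to one estimate and the identity (11). The proof uses only two properties of the smoothing functions: their derivatives are bounded by one in absolute value, and they satisfy (3). It also locates the role of the constraint qualification. For a convergent sequence of iterates under (A1), positive-linear independence is needed only for the constraints whose penalty parameters diverge.
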